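# Counterfactual Image Editing with Online Noise Transformations: A Sharp Entropy Threshold for Contrast Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual edit should change the descendants of a feature and leave its non-descendants alone. Pan and Bareinboim obtain such edits from a frozen diffusion model by transforming its noise. They search for the edit by mixing prompts step by step, and leave open whether the search can succeed. We study the limits of step-by-step editing for finite image distributions and an exact continuous-time DDPM whose noise is drawn from its posterior. An editor is *online* if it never reads the source trajectory ahead of its own noise level. Its *defect* is its total variation distance from an edit that keeps the non-descendants and follows the trajectory law of the target model.

First, for an edit that multiplies contrast by $1+\delta\le 3/2$, the least defect of an online editor is $\mathbb E\,\mathrm{erf}(\delta\sqrt{\ell}/2)$ up to an error of $2\sqrt{\delta\ln(e/\delta)}$, where $\ell$ is the surprisal of the image. This holds for every finite image distribution in every dimension. With $M$ equally likely images, online transformations that keep the noise Gaussian can preserve the content when $\delta\ll(\ln M)^{-1/2}$ and must lose it when $\delta\gg(\ln M)^{-1/2}$.

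Second, prompt mixing can be exponentially worse. In a three-pixel causal model it fails as soon as $\delta\gg M^{-1/4}$. This covers all bounded combinations of exact denoisers, even with weights chosen from the source image and the past noise.

## 1 Introduction

Editing an image causally means propagating an intervention to the features it affects, and to no others [12]. Pan and Bareinboim [13] encode this requirement in the *Backdoor Disentangled Causal Latent Space* (BD-CLS). Their Prop. 1 writes a BD-CLS edit as the frozen sampler, run under the target prompt on a transformed copy of the source noise. Step 4 of their algorithm searches for a suitable edit, and the implementation does so by choosing one prompt-mixing weight per denoising step, in sampling order. Their soundness theorem assumes that the search succeeds. In App. E.6 they note that this is not guaranteed, and they report failures on edits that change size or motion.

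Prompt mixing comes from [14, 19]. Other step-by-step methods replay the source noise [18] or warp it while keeping it Gaussian [4]. Existing analyses treat particular couplings of the two trajectories [1, 8]. We know of no earlier lower bound on feature preservation that covers all step-by-step noise transformations.

The closest mathematical result concerns *sample amplification* [2, 3]. In the worst case over the mean, one $d$-dimensional Gaussian observation can be made to look $1+\delta$ times more precise only for $\delta\lesssim d^{-1/2}$. Editing requires such an amplification at all noise levels together. We show that entropy then replaces dimension, and that the answer is the same for every arrangement of the images.

**Example 1.** Consider pictures of a statue in a garden. In the evening a lamp is usually on, and it raises the contrast of the statue by one percent. The shape of the statue is a non-descendant of the time of day, so the edit "make it evening" should usually switch on the lamp and always keep the shape. Since the statue's pixels barely change, the edit looks easy. However, a brighter statue emerges from the noise slightly earlier. The edited trajectory must therefore commit to details that the source trajectory has not yet revealed. ■

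Our contributions measure this obstacle.

1. We lower bound the defect of every online editor when the edit magnifies a non-descendant patch that is independent of the rest of the source image (Thm. 1). We also construct an online editor (Thm. 2). For contrast edits the two bounds agree as $\delta\to0$, including the constant, uniformly over finite image distributions (Cor. 1).

2. We construct a causal model in which bounded prompt mixing, without access to future noise, can change the descendant or keep the non-descendant, but rarely does both (Thm. 3). The failure occurs at contrast changes exponentially smaller than those that the best online editor tolerates.

**Preliminaries.** An augmented structural causal model (ASCM) [13] is a structural causal model over generative factors, followed by an injective map from the factors to an image $I\in\mathbb R^d$. All factors here take finitely many values. Fix an edit $x\to x'$ and a value $\mathbf b$ of the backdoor variables, and put $p=P(I\mid x,\mathbf b)$ and $q=P(I\mid x',\mathbf b)$. Let $R=h(I)$ be a non-descendant feature, which has the same law under $p$ and $q$. A BD-CLS edit $I'$ of $I\sim p$ satisfies

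$$I'\sim q,\qquad h(I')=h(I). \tag{1}$$

These are the constraints of Step 4 in [13]. The *surprisal* of a discrete variable is minus the logarithm of the probability of its realized value, and its mean is the entropy. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathrm{erf}(u)=2\Phi(\sqrt2u)-1$. App. A lists the standard facts we use, and App. B contains all proofs.

## 2 Online Editors and Their Defect

We index the sampler by its signal-to-noise ratio $t\in[0,\infty)$. The exact denoiser and the sampler for $p$ are

$$m_p(t,z)=\frac{\sum_i i\,p(i)\,e^{\langle i,z\rangle-t|i|^2/2}}{\sum_i p(i)\,e^{\langle i,z\rangle-t|i|^2/2}},\qquad dZ_t=m_p(t,Z_t)\,dt+dW_t,\quad Z_0=0, \tag{2}$$

where the Brownian motion $W$ is the sampler's noise. We write $\mathbb P_p$ for the law of $Z$. Equivalently,

$$Z_t=tI+B_t,$$

where $I=\lim_t Z_t/t$ has law $p$ and $B$ is a Brownian motion independent of $I$. The usual DDPM latent at $\bar\alpha=t/(1+t)$ is $Z_t/\sqrt{t(1+t)}$.

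Sampling the noise from its posterior given $I=i$, as Step 3 of [13] prescribes, means drawing $Z_t=ti+B_t$ and reading off $W$ from (2). The denoiser is bounded and Lipschitz in $z$, so $Z$ and $W$ determine each other on every interval $[0,t]$.

**Definition 1 (Online editor).** Let $\xi$ be a random seed independent of $Z$, and let $\mathcal F_t=\sigma(\xi,Z_s:s\le t)$. An *online editor* is a continuous $\mathcal F_t$-adapted process $Z'$ in $\mathbb R^d$. Its output is $I'=\lim_t Z'_t/t$. If this is not a valid image, we count $h(I')$ as different from $h(I)$. The editor is *faithful* if $Z'\sim\mathbb P_q$. ■

In words, a faithful online editor converts the source noise, step by step, into another standard Gaussian noise and feeds it to the frozen target sampler. The editor may know the whole ASCM and use unlimited computation. In the language of optimal transport, it is a causal coupling [10].

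**Definition 2 (Defect).** Let $Z^*\sim\mathbb P_q$ have output $I^*$. The *defect* of an editor is

$$\mathrm{def}(Z')=\mathrm{TV}\big(\mathrm{Law}(h(I),Z'),\ \mathrm{Law}(h(I^*),Z^*)\big).\qquad■$$

**Proposition 1.** *Let $\epsilon_1=P(h(I')\ne h(I))$ and $\epsilon_2=\mathrm{TV}(\mathrm{Law}(Z'),\mathbb P_q)$. Then $\max(\epsilon_1,\epsilon_2)\le\mathrm{def}(Z')\le\epsilon_1+\epsilon_2$.* ■

Thus the defect of a faithful editor is exactly the probability that it changes the non-descendant.

## 3 Optimal Online Editing

We first prove the lower bound (Sec. 3.1). We then construct an editor (Sec. 3.2) and compare the two (Sec. 3.3).

### 3.1 A lower bound for magnifying edits

**Definition 3 (Magnification).** The edit *magnifies $R$ by $\gamma$* if there are sets of pixels $S,S'$, distinct vectors $c_r$, and vectors $c'_r$ such that:

1. under $p$, the pixels in $S$ equal $c_R$ and the remaining pixels are jointly independent of $R$;
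2. under $q$, the pixels in $S'$ equal $c'_R$;
3. $|c'_r-c'_{\tilde r}|\ge\gamma\,|c_r-c_{\tilde r}|$ for all $r,\tilde r$. ■

Multiplying the contrast of such a patch by $\gamma$ magnifies it by $\gamma$. Enlarging it by copying each pixel into a $2\times2$ block magnifies it by $2$.

**Theorem 1 (Online lower bound).** *Suppose the edit magnifies $R$ by $\gamma=1+\delta$, where $0<\delta\le1$. Let $\ell$ be the surprisal of $R$. For every online editor and every $s>0$,*

$$\mathrm{def}(Z')\ \ge\ \mathbb E\left[\mathbf 1\{\ell\ge2s\}\left(\mathrm{erf}\Big(\frac\delta2\sqrt{\ell/\gamma}\Big)-\frac{s+1}{\sqrt{2\pi\ell}}\right)_+\right]-e^{-s}.\qquad■$$

No comparison at a single noise level can give this bound. For $d=1$ and $c'_r=\gamma c_r$, the pair $(R,\gamma Z_t)$ is within $O(\delta)$ of its ideal law at every $t$, however large the entropy is.

The proof instead accumulates evidence along the trajectory. Let $F(l,v)$ be the probability that a Brownian motion with drift $1/2$ reaches level $l$ by time $v$.

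**Lemma 1 (Accumulated denoising error).** *Let $\ell(i)=-\ln p(i)$. For a bounded $\mathcal F_t$-progressive process $a$, put $V^a=\int_0^\infty|I-a_t|^2dt$.*

*(a) For $m_t=m_p(t,Z_t)$, we have $P(V^m\le v\mid I=i)=F(\ell(i),v)$.*

*(b) Let $s>0$, let $\mathcal J$ be a set of images with $\ell(i)>s$, and let $v_i>0$. For every $a$,*

$$P(I\in\mathcal J,\ V^a\le v_I)\le e^{-s}+\sum_{i\in\mathcal J}p(i)\,F(\ell(i)-s,v_i).\qquad■$$

Part (a) follows quickly from the pointwise form of Duncan's identity [5] due to Venkat and Weissman [16], and we claim no priority for it. Part (b) adapts the information-spectrum converse of channel coding [17].

To see how the lemma is used, note that on a genuine target trajectory the accumulated error is $2\ell$, with fluctuations of order $\sqrt\ell$. On an edited trajectory, the target denoiser becomes an online estimator of the *source* image. Its accumulated error is then at least about $2\gamma^2\ell$. The two cases separate when $\delta\ell\gg\sqrt\ell$.

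### 3.2 The tracking editor

Suppose that some edit satisfying (1) has the form

$$J=AI+g_\zeta(I). \tag{3}$$

Here $A$ is a matrix of operator norm at most $1$, $\zeta$ is an independent finite-valued seed, and every $g_\zeta:\mathbb R^d\to\mathbb R^d$ is $\delta$-Lipschitz. The matrix can move, dim or erase content, and the seed can resample descendants. With a fresh Brownian motion $\tilde B$, define the *tracking editor*

$$Z'_t=AZ_t+(\mathrm{Id}-AA^\top)^{1/2}\tilde B_t+\int_0^tg_\zeta\big(m_p(s,Z_s)\big)\,ds. \tag{4}$$

It applies the linear part to the latent, and the remaining part to the current denoised estimate.

**Theorem 2 (Online upper bound).** *Assume (3) with $0<\delta<1$. Let $\ell$ be the surprisal of $I$ and $H=\mathbb E\ell$. The tracking editor outputs $J$, and its defect is at most*

$$\epsilon=\min\Big\{\delta\sqrt{H/2},\ \ \mathbb E\,\mathrm{erf}\big(\delta\sqrt\ell/2\big)+2\delta\sqrt{\ln(e/\delta)}\Big\}.$$

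*There is also a faithful online editor with $P(h(I')\ne h(I))\le2\sqrt\epsilon$.* ■

If every $g_\zeta$ is constant, the defect is zero. In particular, lowering contrast or permuting pixels costs nothing.

### 3.3 The optimal defect of a contrast edit

In a *contrast edit*, the source image is $c_R$ and the target image is $(1+\delta)c_R+c_*$. The $c_r$ are arbitrary distinct vectors. The fixed offset $c_*$, for instance a marker pixel, keeps the two sets of images disjoint. Both theorems apply, with $A=\mathrm{Id}$ and $g(i)=\delta i+c_*$.

**Corollary 1 (Universal law).** *For every contrast edit with $0<\delta\le1/2$,*

$$\Big|\inf_{Z'\ \mathrm{online}}\mathrm{def}(Z')-\mathbb E\,\mathrm{erf}\big(\delta\sqrt\ell/2\big)\Big|\le2\sqrt{\delta\ln(e/\delta)}. \tag{5}$$

*Suppose that $R$ is uniform on $M$ values. The least probability with which a faithful online editor changes $R$ tends to $0$ if $\delta^2\ln M\to0$, and tends to $1$ if $\delta^2\ln M\to\infty$.* ■

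Only the probabilities of the images enter (5). The same formula governs points on a line, independent binary pixels and any finite collection of photographs.

**Example 2 (continued Ex. 1).** Suppose the lamp is switched on, so that $\delta=0.01$. Let the statue be uniform on a set of shapes with entropy $10^5$ nats, about 18 kB. Thm. 1 with $s=7$ shows that every faithful online editor changes the shape with probability at least $0.96$. For $\delta=10^{-4}$, the tracking editor has defect below $0.023$. ■

The law also says how far ahead an editor must read. An editor has *look-ahead* $\rho\ge1$ if $Z'_t$ may depend on $Z$ up to time $\rho t$.

**Corollary 2 (Look-ahead).** *Consider a contrast edit with $0<\delta\le 1/2$. Look-ahead $\rho\ge(1+\delta)^2$ permits defect zero. For smaller $\rho$, the optimal defect obeys (5) with $\delta$ replaced by $(1+\delta)/\sqrt\rho-1$.* ■

## 4 Limits of Prompt Mixing

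Prompt mixing reuses the source noise $W$ and changes the drift. It need not be faithful, and its weights may be tuned to the source image, so Thm. 1 does not apply to it directly. We now show that it can fail far below the threshold of Cor. 1, judged by the final image alone.

Let $M$ be even. Split the line into $M$ intervals of equal standard Gaussian mass, and let $c_1,\dots,c_M$ be their conditional means. Fix $0<\eta<1/2$, $0<\delta\le1/2$, $\gamma=1+\delta$ and $L>0$. Consider the ASCM

$$X\sim\mathrm{Bern}(1/2),\quad Y\leftarrow X\oplus U_Y,\quad R\sim\mathrm{Unif}\{1,\dots,M\},\quad I\leftarrow\big(X,\ L(2Y-1),\ \gamma^Yc_R\big), \tag{6}$$

where $U_Y\sim\mathrm{Bern}(\eta)$ and $X,U_Y,R$ are independent. In Ex. 1, $Y$ is the lamp and $R$ is the statue. The only edge between factors is $X\to Y$, and the backdoor set is empty. We edit $X=0$ to $X=1$, and write $Y',R'$ for the factors shown by the last two output pixels.

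Let $n_\pi(t,z)$ be the exact denoiser of the last two pixels when $Y\sim\mathrm{Bern}(\pi)$.

**Definition 4 (Prompt-mixing editor).** A *$K$-mixing process* is an $\mathcal F_t$-adapted process with $Z'_0=0$ and $dZ'_t=D_t\,dt+dW_t$. The last two coordinates of the progressive drift $D_t$ must have the form

$$\sum_k\alpha_k\,n_{\pi_k}(t,Z'_t),\qquad\sum_k\alpha_k=1,\quad\sum_k|\alpha_k|\le K,\quad\pi_k\in[1/K,\,1-1/K].$$

The $\alpha_k$ and $\pi_k$ may depend on time and on the past. A *$K$-mixing editor* specifies one such process for each source image, and runs the one that belongs to $I$. ■

The source and target prompts give $n_\eta$ and $n_{1-\eta}$, and the null prompt gives a convex combination of them. Bounded classifier-free guidance is therefore covered for a suitable $K$. An interpolated prompt is covered if the network interpolates its outputs with bounded weights, or if it denoises exactly for some lamp probability bounded away from $0$ and $1$. Some assumption of this kind is needed, since exactness at the two endpoint prompts says nothing about the embeddings between them.

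**Theorem 3 (Exponential gap).** *Fix $M,\delta,\eta$ as above, $K\ge1/\eta$ and $\epsilon>0$. For all sufficiently large $L$, the following hold in model (6).*

*(a) Every edit satisfying (1) has $P(Y'\ne Y,\ R'=R)\ge1-2\eta$.*

*(b) Some faithful online editor has $P(R'\ne R)\le2(\delta^2\ln M)^{1/4}$.*

*(c) Every $K$-mixing editor has $P(Y'\ne Y,\ R'=R)\le12(\delta^4M)^{-1/6}+\epsilon$.* ■

To illustrate, take $M^{-1/4}\ll\delta\ll(\ln M)^{-1/2}$. An online noise transformation then meets the first constraint of (1) exactly and the second with probability tending to one. A mixing editor almost never switches on the lamp while keeping the statue, even though it sees the source image. Hence Step 4 of [13] has no solution in this class, even approximately.

## 5 Conclusions

For exact continuous-time models of finite image distributions, we determined the optimal defect of online contrast editing up to an error that vanishes uniformly as $\delta\to0$ (Thms. 1 and 2, Cor. 1). We also gave a model in which bounded prompt mixing falls exponentially short of what online editing can achieve (Thm. 3). There, the search in BD-CLS-Edit can be improved by transforming the noise as well as the prompt. Beyond $\delta\asymp(\ln M)^{-1/2}$, a faithful contrast editor must also read ahead in the source trajectory (Cor. 2).

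# Appendix

## A Background

Besides Girsanov's theorem and Pinsker's inequality, we use four standard facts.

**(F1) Innovations** ([11, Thm. 7.12], [6]). A Brownian motion plus an adapted integrable drift is, in its own filtration, a Brownian motion plus the conditional expectation of that drift. For $Z_t=tI+B_t$, the posterior of $I$ given the path up to $t$ is proportional to $p(i)e^{\langle i,Z_t\rangle-t|i|^2/2}$. This gives (2). For $I\sim N(0,\sigma^2)$, the drift is $\sigma^2Z_t/(1+\sigma^2t)$.

**(F2) Time change** [15, Ch. V]. A continuous local martingale $N$ with $N_0=0$ can be written as $N_t=\beta(\langle N\rangle_t)$, possibly on an extended space. Here $\beta$ is a Brownian motion independent of the initial $\sigma$-field, in a filtration for which each $\langle N\rangle_t$ is a stopping time.

**(F3) First passage** [15]. For $l>0$, the time at which $\beta(u)+u/2$ first reaches $l$ has mean $2l$ and distribution function

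$$F(l,v)=\Phi\Big(\frac{\sqrt v}2-\frac l{\sqrt v}\Big)+e^l\,\Phi\Big(-\frac{\sqrt v}2-\frac l{\sqrt v}\Big).$$

Since $\sqrt v/2+l/\sqrt v\ge\sqrt{2l}$ and $\Phi(-y)\le e^{-y^2/2}/(y\sqrt{2\pi})$, it follows that

$$0\le F(l,v)-\Phi\Big(\frac{\sqrt v}2-\frac l{\sqrt v}\Big)\le\frac1{2\sqrt{\pi l}}. \tag{7}$$

Also, for $a>0$, the probability that $\beta(u)$ ever reaches the line $-a-u/4$ is $e^{-a/2}$.

**(F4) Extension** [9]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

## B Proofs

### B.1 Proofs of Prop. 1 and Lemma 1

*Proof of Prop. 1.* Marginalizing gives $\mathrm{def}\ge\epsilon_2$. The set of pairs $(r,z)$ with $h(\lim_t z_t/t)\ne r$ has probability $\epsilon_1$ under the editor and $0$ under the ideal law, so $\mathrm{def}\ge\epsilon_1$. The pair $(h(I'),Z')$ is a function of $Z'$, so its law is within $\epsilon_2$ of the ideal law. It differs from $(h(I),Z')$ with probability $\epsilon_1$, which gives the upper bound. □

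*Proof of Lemma 1.* Put

$$V^a_t=\int_0^t|I-a_u|^2du,\qquad\Lambda^a_t=\exp\Big(\int_0^t\langle a_u,dZ_u\rangle-\frac12\int_0^t|a_u|^2du\Big).$$

Write $\Lambda^i$ for the constant choice $a\equiv i$. By Itô's formula, $\sum_ip(i)\Lambda^i$ solves $d\Lambda=\Lambda\langle m,dZ\rangle$ with initial value $1$, so it equals $\Lambda^m$. By (F1),

$$P(I=i\mid\mathcal F_t)=p(i)\,\Lambda^i_t/\Lambda^m_t. \tag{8}$$

Substitute $dZ=I\,dt+dB$ and apply (F2) in the filtration $\sigma(I,\xi,B_u:u\le t)$. This gives

$$\ln\frac{\Lambda^I_t}{\Lambda^a_t}=\int_0^t\langle I-a_u,dB_u\rangle+\frac12V^a_t=\beta(V^a_t)+\frac12V^a_t, \tag{9}$$

where the Brownian motion $\beta$ depends on $a$ and is independent of $I$.

**(a)** The claim is trivial if $p$ is a point mass. Otherwise, the posterior probability of the true image is less than $1$ at every finite time. It tends to $1$, because for $j\ne I$,

$$\Lambda^j_t/\Lambda^I_t=\exp\big(\langle j-I,B_t\rangle-t|j-I|^2/2\big)\to0.$$

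By (8), expression (9) with $a=m$ stays below $\ell(I)$ and converges to it. Since $V^m_t$ is continuous and nondecreasing, its limit $V^m$ is the first time at which $\beta(u)+u/2$ reaches $\ell(I)$.

**(b)** Choose $T$ with $\sqrt T\,|i-j|>\sqrt{v_i}+\sqrt{v_j}$ for all distinct $i,j\in\mathcal J$. The events

$$E_i=\Big\{\int_0^T|i-a_t|^2dt\le v_i\Big\}\in\mathcal F_T$$

are disjoint, by the triangle inequality in $L^2[0,T]$. It suffices to bound the probability that $I\in\mathcal J$ and $E_I$ occurs. We split this event according to whether $\Lambda^I_T\le e^{\ell(I)-s}\Lambda^a_T$.

By (8), the part on which this inequality holds has probability

$$\sum_{i\in\mathcal J}\mathbb E\Big[\mathbf 1_{E_i}\,\mathbf 1\{p(i)\Lambda^i_T\le e^{-s}\Lambda^a_T\}\,\frac{p(i)\Lambda^i_T}{\Lambda^m_T}\Big]\le e^{-s}\,\mathbb E\frac{\Lambda^a_T}{\Lambda^m_T}=e^{-s}.$$

The last equality holds because $\Lambda^a/\Lambda^m$ is the stochastic exponential of $\int\langle a-m,dW\rangle$, and $a-m$ is bounded.

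On the other part, (9) shows that $\beta(u)+u/2$ exceeds $\ell(I)-s$ at the time $u=V^a_T\le v_I$. Given $I=i$, this has probability at most $F(\ell(i)-s,v_i)$. □

### B.2 Proof of Thm. 1

The source trajectory outside $S$ is independent of $R$ and of the trajectory on $S$. We add it to the seed, so that Lemma 1 applies with source image $c_R$.

Write $p_r=P(R=r)$, $\ell_r=-\ln p_r$ and $\kappa_r=\delta\sqrt{\ell_r/(2\gamma)}$. The erf term in the theorem is $2\Phi(\kappa_r)-1$. Let $\mathcal J$ be the set of $r$ at which the expression inside the expectation is positive, so that $\ell_r\ge2s$ on $\mathcal J$. Let $m'$ be the exact denoiser for the law of $c'_R$. Consider the test set

$$\mathcal T=\Big\{(r,z):\ r\in\mathcal J,\ \int_0^\infty\big|c'_r-m'(t,z_{t,S'})\big|^2dt\le2\gamma\ell_r\Big\}.$$

**The ideal law.** The restriction of $Z^*$ to $S'$ is $t\,c'_{h(I^*)}$ plus an independent Brownian motion. By Lemma 1(a) and (7), the ideal probability of $\mathcal T$ is

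$$\sum_{r\in\mathcal J}p_rF(\ell_r,2\gamma\ell_r)\ge\sum_{r\in\mathcal J}p_r\Phi(\kappa_r). \tag{10}$$

**The editor.** By (F4), the map $c'_r\mapsto c_r$ extends to a $(1/\gamma)$-Lipschitz map $f$. The process $a_t=f(m'(t,Z'_{t,S'}))$ is bounded, continuous and adapted, and

$$|c_R-a_t|\le\gamma^{-1}\big|c'_R-m'(t,Z'_{t,S'})\big|.$$

Hence $(R,Z')\in\mathcal T$ implies that $R\in\mathcal J$ and $V^a\le2\ell_R/\gamma$. Using (7), $\gamma\le2$ and $\ell_r-s\ge\ell_r/2$, we get

$$F(\ell_r-s,\,2\ell_r/\gamma)\le\Phi\Big(-\kappa_r+\frac s{\sqrt{\ell_r}}\Big)+\frac1{\sqrt{2\pi\ell_r}}\le\Phi(-\kappa_r)+\frac{s+1}{\sqrt{2\pi\ell_r}}.$$

Lemma 1(b) now gives

$$P\big((R,Z')\in\mathcal T\big)\le e^{-s}+\sum_{r\in\mathcal J}p_r\Big(\Phi(-\kappa_r)+\frac{s+1}{\sqrt{2\pi\ell_r}}\Big).$$

Subtracting this from (10) proves the theorem. □

### B.3 Proof of Thm. 2

**Change of measure.** In the filtration $\sigma(I,\zeta,B_u,\tilde B_u:u\le t)$, the process $\hat B=AB+(\mathrm{Id}-AA^\top)^{1/2}\tilde B$ is a standard Brownian motion. Put $e_t=g_\zeta(I)-g_\zeta(m_t)$. Then

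$$Z'_t=tJ+\hat B_t-\int_0^te_u\,du,\qquad|e_t|\le\delta\,|I-m_t|.$$

Since $m_t\to I$, the output is $J$. Define

$$Q_T=\int_0^T|e_t|^2dt\le\delta^2V^m,\qquad\mathcal E_T=\exp\Big(\int_0^T\langle e_t,d\hat B_t\rangle-\frac{Q_T}2\Big).$$

The integrand $e$ is bounded, so Girsanov's theorem applies. Under the measure with density $\mathcal E_T$, the process $\hat B-\int e$ is a Brownian motion on $[0,T]$, independent of $(I,\zeta)$, and the law of $(I,\zeta)$ is unchanged. Since $J\sim q$ and $h(J)=h(I)$, the pair $(h(I),Z'_{[0,T]})$ then has its ideal law. Total variation on path space is the supremum of its values over finite horizons. Therefore

$$\mathrm{def}(Z')\le\sup_T\mathbb E(1-\mathcal E_T)_+.$$

**First bound.** The relative entropy of the original measure with respect to the new one is $\mathbb EQ_T/2$. By Lemma 1(a) and (F3), this is at most $\delta^2H$. Pinsker's inequality gives $\delta\sqrt{H/2}$.

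**Second bound.** Condition on $I$. By (F2), $(1-\mathcal E_T)_+=G(Q_T)$, where $G(u)=(1-e^{\beta(u)-u/2})_+$. The process $G$ is a convex function of a martingale, so it is a submartingale. It takes values in $[0,1]$, and $\mathbb EG(u)=2\Phi(\sqrt u/2)-1$. Optional stopping at $Q_T\wedge\delta^2v$ yields, for every $v>0$,

$$\mathbb E[G(Q_T)\mid I]\le2\Phi(\delta\sqrt v/2)-1+P(V^m>v\mid I).$$

Take $\sqrt v=\sqrt{2\ell}+k$ with $k=\sqrt{8\ln(1/\delta)}$. Then

$$2\Phi(\delta\sqrt v/2)-1\le\mathrm{erf}(\delta\sqrt\ell/2)+\delta k/\sqrt{2\pi}.$$

Also $\sqrt v/2-\ell/\sqrt v\ge k/2$, so Lemma 1(a) and (7) give $P(V^m>v\mid I)\le\Phi(-k/2)\le\delta$. Finally, $1+k/\sqrt{2\pi}\le2\sqrt{\ln(e/\delta)}$ by Cauchy–Schwarz. Averaging over $I$ proves the bound.

**A faithful editor.** We may assume $0<\epsilon<1$, since the other cases are immediate. Let $\mu$ be the law of the tracking editor and let $\nu=\mathbb P_q$, so that $\mathrm{TV}(\mu,\nu)\le\epsilon$. By (F1), under each law the path is a Brownian motion plus a bounded drift that depends on its own past. By Girsanov's theorem, the density $\mathcal L_t$ of $\nu$ with respect to $\mu$ on $[0,t]$ is positive and continuous in $t$, with $\mathcal L_0=1$.

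Put $a=1-\sqrt\epsilon$ and $\tau=\inf\{t:\mathcal L_t\le a\}$. Then $\nu(\tau\le t)=a\,\mu(\tau\le t)$ for every $t$, and so

$$\mu(\tau<\infty)\le\epsilon/(1-a)=\sqrt\epsilon.$$

Consider the online editor that follows the tracking editor until $\tau$, and then runs the target sampler with fresh noise. On $[0,t]$, its law $\mu_1$ has density $1/\mathcal L_{t\wedge\tau}\le1/a$ with respect to $\nu$. Hence $a\mu_1\le\nu$ on the whole path space, and $\mu_2=(\nu-a\mu_1)/(1-a)$ is a probability measure.

With probability $a$, run this stopped editor. Otherwise, output an independent draw from $\mu_2$. The result is online and has law $\nu$. It outputs $J$ except with probability at most $(1-a)+\mu(\tau<\infty)\le2\sqrt\epsilon$. □

### B.4 Proofs of Cor. 1 and Cor. 2

*Proof of Cor. 1.* The upper bound in (5) follows from Thm. 2. For the lower bound, take $s=\ln(1/\delta)$ in Thm. 1. Put

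$$\omega=\sqrt{\delta(s+1)},\qquad\kappa=\delta\sqrt{\ell/(2\gamma)},\qquad u=2\Phi(\kappa)-1\le\delta\sqrt{\ell/\pi}.$$

If $\ell\ge2s$, the expression inside the expectation in Thm. 1 falls short of $u$ by

$$\min\Big\{u,\frac{s+1}{\sqrt{2\pi\ell}}\Big\}\le\Big(\frac{\delta(s+1)}{\pi\sqrt2}\Big)^{1/2}\le0.6\,\omega,$$

where we bounded the minimum by the geometric mean. If $\ell<2s$, it falls short by $u\le\delta\sqrt{2s/\pi}\le0.6\,\omega$. Moreover,

$$\mathrm{erf}(\delta\sqrt\ell/2)-u=2\Phi(\kappa\sqrt\gamma)-2\Phi(\kappa)\le\delta\,\kappa\,\Phi'(\kappa)\le\delta/4.$$

Including $e^{-s}=\delta$, the total loss is at most $0.6\,\omega+1.25\,\delta\le2\omega$. This proves (5).

For uniform $R$ we have $\ell=H=\ln M$. The first limit follows from the faithful editor of Thm. 2. The second follows from Prop. 1 and Thm. 1 with $s=H^{1/4}$. □

*Proof of Cor. 2.* The process $Z_{\rho t}/\sqrt\rho$ equals $t\sqrt\rho\,c_R$ plus a standard Brownian motion. Editors with look-ahead $\rho$ are therefore exactly the online editors for the source images $\sqrt\rho\,c_r$. The gain becomes $(1+\delta)/\sqrt\rho$. If it exceeds $1$, apply Cor. 1. Otherwise, use (4) with $A=\frac{1+\delta}{\sqrt\rho}\mathrm{Id}$ and $g\equiv c_*$. Then $e\equiv0$ in App. B.3, and the defect is zero. □

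### B.5 Proof of Thm. 3

Let $C=\gamma\max_r|c_r|$. For $y\in\{0,1\}$, let $\mu_y(t,u)$ be the exact denoiser for the uniform law on $\{\gamma^yc_r\}$. Let $U^y$ solve

$$dU^y_t=\mu_y(t,U^y_t)\,dt+dW_3(t),\qquad U^y_0=0,$$

and define $R^y$ by $U^y_t/t\to\gamma^yc_{R^y}$. Thus $R^0$ and $R^1$ are the statues that the same noise produces with the lamp off and on.

We need two lemmas. The first says that these statues differ. The second says that prompt mixing can only choose between them.

**Lemma 2.** $P(R^0=R^1)\le12(\delta^4M)^{-1/6}$.

*Proof.* **Quantization.** Let $G\sim N(0,1)$, and let $c(G)$ be the conditional mean of its interval. Each of the two unbounded intervals has conditional variance at most $1$.

Consider a bounded interval with $k$ intervals beyond it on its own side of zero. Since $\Phi'(u)\ge\sqrt{2/\pi}\,\Phi(-u)$ for $u\ge0$, the density on it is at least $\sqrt{2/\pi}\,k/M$. Its length is thus at most $\sqrt{\pi/2}/k$, and its conditional variance is at most $\pi/(8k^2)$. Summing gives

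$$\mathbb E(G-c(G))^2\le(2+\pi^3/24)/M\le4/M.$$

Also $\mathbb E\,c(G)^2\le1$, by Jensen's inequality.

**Comparison with a Gaussian sampler.** Fix $y$, and write

$$\sigma=\gamma^y,\qquad U=U^y,\qquad k_t=\frac{\sigma^2}{1+\sigma^2t},\qquad e_t=\mu_y(t,U_t)-k_tU_t.$$

Since $dk_t/dt=-k_t^2$, we have $d(k_tU_t)=k_te_t\,dt+k_t\,dW_3$.

By (F1) and Girsanov's theorem, $\frac12\int_0^t\mathbb Ee_u^2\,du$ is the relative entropy on $[0,t]$ of the law of $u\sigma c(G)+B_u$ with respect to that of $u\sigma G+B_u$. Conditioning on $G$ and using convexity of relative entropy, this is at most $\frac12t\sigma^2\cdot4/M$. Since $\int_0^\infty k_u^2\,du=\sigma^2$, Cauchy–Schwarz gives

$$\Big\|\int_0^tk_ue_u\,du\Big\|_2\le2\sigma^2\sqrt{t/M}.$$

Next, $\|\int_t^\infty k\,dW_3\|_2^2=k_t\le1/t$. Writing $U_t=t\sigma c_{R^y}+B_t$ also gives

$$\|\sigma c_{R^y}-k_tU_t\|_2^2\le\frac{\sigma^2}{(1+\sigma^2t)^2}+k_t^2t=k_t\le1/t.$$

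Put $N^y=\sigma^{-1}\int_0^\infty k\,dW_3$. Add the three estimates and choose $t$ with $\sigma\sqrt t=M^{1/4}$. Then

$$\|c_{R^y}-N^y\|_2\le\frac2{\sigma\sqrt t}+\frac{2\sigma\sqrt t}{\sqrt M}=4M^{-1/4}. \tag{11}$$

**Anti-concentration.** The variables $N^0,N^1$ are jointly Gaussian, with mean zero and unit variance. Their covariance is

$$\int_0^\infty\frac{\gamma\,dt}{(1+t)(1+\gamma^2t)}=\frac\chi{\sinh\chi},\qquad\chi=\ln\gamma\in[0.8\,\delta,\ 1/2].$$

Since $\sinh\chi\ge\chi+\chi^3/6$, the variance of $N^1-N^0$ is at least $2\chi^2/(6+\chi^2)\ge\delta^2/5$. Hence $P(|N^1-N^0|\le a)\le2a/\delta$ for every $a>0$.

On $\{R^0=R^1\}$ we have $|N^1-N^0|\le\sum_y|c_{R^y}-N^y|$. By (11) and Chebyshev's inequality,

$$P(R^0=R^1)\le\frac{2a}\delta+\frac{64}{a^2\sqrt M}.$$

Taking $a=4\delta^{1/3}M^{-1/6}$ finishes the proof. □

**Lemma 3.** *Fix $M,\delta,K$ and $\epsilon'>0$. There is an $L_0$ such that the following holds for every $L\ge L_0$ and every $K$-mixing process. With probability at least $1-4\epsilon'$, the outputs $Y',R'$ are defined and $R'=R^{Y'}$.*

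*Proof.* All constants chosen below are independent of $L$ and of the process.

**Step 1: the form of the drift.** The log-likelihood ratio of $Y=1$ to $Y=0$, given the last two latent coordinates, is

$$\Gamma_t=2LZ'_2(t)+\ln\frac{\sum_r\exp(\gamma c_rZ'_3(t)-t\gamma^2c_r^2/2)}{\sum_r\exp(c_rZ'_3(t)-tc_r^2/2)}.$$

Under the prior $\pi_k$, the posterior probability of $Y=1$ is $\pi_ke^{\Gamma_t}/(\pi_ke^{\Gamma_t}+1-\pi_k)$. Let $\lambda_t$ be the $\alpha$-weighted sum of these probabilities. Then

$$D_2=L(2\lambda-1),\qquad D_3=(1-\lambda)\mu_0+\lambda\mu_1,$$

and Def. 4 gives

$$|\lambda|+|1-\lambda|\le K,\qquad|\lambda|\le K^2e^\Gamma,\qquad|1-\lambda|\le K^2e^{-\Gamma}. \tag{12}$$

In particular, $|D_3|\le KC$. We also have $|\Gamma_t-2LZ'_2(t)|\le C|Z'_3(t)|+C^2t/2$. Since $\sup_t|W_3(t)|/(1+t)$ is almost surely finite, there is a constant $C_1$ such that, with probability at least $1-\epsilon'$,

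$$|\Gamma_t-2LZ'_2(t)|\le C_1(1+t)\quad\text{for all }t. \tag{13}$$

**Step 2: the lamp is decided early.** Put $z(s)=LZ'_2(s/L^2)$ and $w(s)=LW_2(s/L^2)$. Then $w$ is a Brownian motion and $dz=(2\lambda-1)\,ds+dw$. By (12), the drift is at most $K$ in absolute value.

Put $z_0=\frac12\ln(4K^2)+C_1$, and choose $a>0$ with $e^{-a/2}\le\epsilon'$. For each integer $k\ge1$, let $\varsigma_k\in\{\pm1\}$ be the sign of $z(k-1)$, taken to be $+1$ at zero. Let $k_*$ be the first $k$ with

$$\varsigma_k\big(w(k)-w(k-1)\big)\ge K+z_0+a.$$

Given the past, each trial succeeds with the same positive probability. So there is a constant $k_0$ with $P(k_*>k_0)\le\epsilon'$. With $\varsigma=\varsigma_{k_*}$, we have $\varsigma z(k_*)\ge z_0+a$. By the strong Markov property and (F3), with probability at least $1-\epsilon'$,

$$\varsigma\big(w(k_*+u)-w(k_*)\big)>-a-u/4\quad\text{for all }u\ge0. \tag{14}$$

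Assume (13), (14), $k_*\le k_0$ and $L^2\ge\max(k_0,4C_1)$. At rescaled time $k_*+u$, the right side of (13) is at most $2C_1+u/4$. Put $Y'=(1+\varsigma)/2$. By (12), at that time,

$$\varsigma z\ge z_0+u/4\quad\Longrightarrow\quad\varsigma\Gamma\ge\ln(4K^2)+u/4\quad\Longrightarrow\quad|\lambda-Y'|\le\tfrac14e^{-u/4}. \tag{15}$$

In this case the drift of $\varsigma z$ is at least $1/2$.

The first inequality in (15) is strict at $u=0$. If it first became an equality at some $u>0$, then (14) would give

$$\varsigma z(k_*+u)>z_0+a+u/2-a-u/4=z_0+u/4,$$

which is a contradiction. So all three inequalities in (15) hold for every $u\ge0$. In the original time scale,

$$\int_0^\infty|\lambda_t-Y'|\,dt\le(Kk_0+1)/L^2.$$

It follows that $Z'_2(t)/t\to L(2Y'-1)$. It also follows that $Z'_3$ solves the equation of $U^{Y'}$ with an extra drift whose absolute value integrates to at most

$$\epsilon_L=2C(Kk_0+1)/L^2.$$

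**Step 3: the extra drift does not change the statue.** Let $\Delta$ be the least gap between the $c_r$. Suppose that $|u/t-\gamma^yc_r|\le\Delta/4$. Every other atom then has posterior weight at most $e^{-t\Delta^2/4}$, so

$$|\mu_y(t,u)-\gamma^yc_r|\le2CMe^{-t\Delta^2/4}. \tag{16}$$

Choose $t_1\ge1$ large enough for two conditions to hold. First, $\int_{t_1}^\infty4CMe^{-t\Delta^2/4}dt\le\Delta/32$. Second, with probability at least $1-\epsilon'$,

$$|U^y_t/t-\gamma^yc_{R^y}|\le\Delta/8\quad\text{for all }t\ge t_1\text{ and both }y.$$

Assume this fourth event too, and take $L$ so large that $\epsilon_L(e^{C^2t_1}+1)\le\Delta/32$.

The derivative $\partial_u\mu_y$ is a posterior variance, so it lies in $[0,C^2]$. Gronwall's inequality gives $|Z'_3-U^{Y'}|\le\epsilon_Le^{C^2t_1}$ on $[0,t_1]$. After $t_1$, as long as $|Z'_3-U^{Y'}|\le\Delta/8$, estimate (16) applies to both processes with the same atom. Their difference is then at most

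$$\epsilon_Le^{C^2t_1}+\epsilon_L+\Delta/32\le\Delta/16.$$

So the difference never reaches $\Delta/8$. Dividing by $t$ and letting $t\to\infty$ gives $R'=R^{Y'}$. □

*Proof of Thm. 3.* **(a)** By (1), $R'=R$ almost surely, and $P(Y'\ne Y)\ge P(Y'=1)-P(Y=1)=1-2\eta$.

**(b)** Let $\zeta\sim\mathrm{Bern}(1-\eta)$ and $A=\mathrm{diag}(0,0,1)$. For a source image $i$ with lamp value $y$, put

$$g_\zeta(i)=\big(1,\ L(2\zeta-1),\ (\gamma^{\zeta-y}-1)\,i_3\big).$$

Then $AI+g_\zeta(I)$ satisfies (1). On pairs of images with the same lamp value, $g_\zeta$ is $\delta$-Lipschitz. On any other pair, its values differ by at most $\delta C$, while the images are at least $2L$ apart. For $L\ge C/2$, the map is therefore $\delta$-Lipschitz on the support of $p$, and (F4) extends it. Apply Thm. 2 with $H\le\ln(2M)\le2\ln M$.

**(c)** The editor specifies $2M$ mixing processes. The source trajectory is one more, with $\pi=\eta$. Apply Lemma 3 to all of them with $\epsilon'=\epsilon/(4(2M+1))$. Outside an event of probability $\epsilon$, we have $R=R^Y$ and $R'=R^{Y'}$, whichever process is run. There, $Y'\ne Y$ and $R'=R$ together imply $R^0=R^1$. Lemma 2 completes the proof. □

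## C Further Discussion and Limitations

**What the defect measures.** Thm. 1 constrains editors whose trajectories stay close in law to those of the target model. It does not constrain the final image of an unrestricted editor, and the tracking editor itself always outputs the correct image. Thm. 3 concerns final images only. Both results measure exact preservation of $R$, as (1) requires, and say nothing about perceptual distance.

**What is sharp.** The constant in Cor. 1 is for the defect. For exactly faithful editors we determine the order of the threshold, but not the limiting curve, and our faithful editor need not be efficient. We do not claim that the exponent $1/4$ in Thm. 3 is optimal.

**Other samplers and inversions.** All results assume exact denoisers, continuous time and posterior noise. The experiments in [13] use a finite sampler and the inversion of [7], whose noise maps are not independent standard Gaussians. That inversion and deterministic inversion are outside our model. Thm. 3 also excludes schedules that depend on future noise other than through the source image.
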